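# Privacy Amplification by Meiosis: Nearly Optimal Noise for Protecting Parents in a Transmission Disequilibrium Test

Claude

*Autonomous unpublished manuscript*

Existing differentially private methods for the transmission disequilibrium test (TDT) give the same guarantee to all three members of a trio. In this study, we ask how much noise the parents themselves need when the adversary does not know their child's genome. We assume independent families and Haldane's model of recombination, and we allow arbitrary parental haplotypes. Let $F$ and $\Lambda$ be the Frobenius and operator norms of the linkage matrix of the $m$ SNPs, and let $\gamma$ bound the effect of the disease on transmissions. For $\epsilon,\gamma\le1$, we prove that Gaussian noise of variance $\mathcal O(V\log(1/\delta))$ on the TDT numerators gives the parents $(\epsilon,\delta)$-differential privacy, where

$$V=F/\epsilon+\gamma^2\Lambda/\epsilon^2 .$$

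Conversely, for every genetic map, with $n\ge F/\epsilon$ families and $\delta\le10^{-6}/n$, every mechanism with this guarantee has mean squared error $\Omega(V)$ for some parents and some such disease. Protecting whole families requires error $\Omega(\min\{n,m/\epsilon^2\})$, whereas $V=\sqrt m/\epsilon$ for unlinked SNPs with no disease effect. We also prove an amplification bound for releasing the top $K$ SNPs with a smoothed shortest Hamming distance score.

*Keywords*: Differential Privacy; GWAS; TDT; Linkage.

## 1. Introduction

Summary statistics from genome-wide association studies (GWAS) can reveal who participated,[9,18] and genomic data also expose relatives.[10] Differential privacy[7] limits such disclosure by randomizing what is released. For the TDT,[19] Wang et al.[20] proposed private mechanisms that include one based on the shortest Hamming distance (SHD) score. Yamamoto and Shibuya[21] made this score fast to compute and gave an approximation with sensitivity 1.

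Both studies treat a trio as one record, but its members play different roles in the test. The TDT subtracts the non-transmitted allele from the transmitted one, so that parental genotypes alone cannot create a signal. This is why it is robust to population stratification. Does the same subtraction make the parents cheaper to protect, and by how much? The answer also concerns siblings and grandparents, who may never have consented and whose genomes reach the study only through the parents.

The closest earlier results concern random sketches. Blocki et al.[2] showed that a hidden Gaussian projection provides privacy. Lev et al.[14] gave a tight Rényi analysis of a Gaussian sketch with added noise, in which $\epsilon$ is inversely proportional to the noise variance. Das and Dasgupta[5] studied upper and lower bounds on the noise for sparse sketches, and observed that a hidden random sign cancels the first-order privacy loss. Our upper bound rests on the same cancellation. In a trio, however, the signs form a Markov chain along the genome, and selecting affected children biases them. To our knowledge, earlier work treats neither feature and does not determine the error achievable by arbitrary mechanisms.

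In this study, we determine the optimal worst-case error for the parents up to a factor $\mathcal O(\log(1/\delta))$, for every genetic map and under the conditions stated in the abstract. Two effects appear. Without a disease effect, the usual $1/\epsilon^2$ becomes $1/\epsilon$. A disease effect restores a term in $1/\epsilon^2$, but its dimension is the largest number of SNPs in half a Morgan rather than the number in the genome. These gains come from the subtraction in the TDT. Allele counts of affected children have no such worst-case gain, because homozygous parents determine their child.

Section 2 describes the model. Section 3 gives the upper bound, the lower bound, and a method for the top $K$ SNPs. Section 4 evaluates the bounds on a genome of human length, and Section 5 discusses limitations.

## 2. Preliminaries

### 2.1. *TDT*

We consider $n$ trios and $m$ biallelic autosomal SNPs, ordered by chromosome and by genetic position $x_j$ in Morgans. The *linkage matrix* $R$ has entries $R_{jk}=e^{-2|x_j-x_k|}$ within a chromosome and $0$ between chromosomes. We write

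$$F=\Big(\sum_{j,k}R_{jk}^2\Big)^{1/2},\qquad \Lambda=\|R\|_{\rm op}.$$

Then $\sqrt m\le F\le m$ and $1\le\Lambda\le F$. The matrix depends only on the public genetic map, and we assume nothing about linkage disequilibrium.

Following Haldane's model, as in Bates et al.,[1] a *meiosis* is a random vector $\sigma\in\{\pm1\}^m$. The variables $\sigma_1,\sigma_1\sigma_2,\dots,\sigma_{m-1}\sigma_m$ are independent, with means $0,R_{12},\dots,R_{m-1,m}$. Hence $\sigma$ has mean zero and covariance $R$.

A parent with haplotypes $H^+,H^-\in\{0,1\}^m$ transmits $H_j^{\sigma_j}$ at SNP $j$. With $d=H^+-H^-$, the transmitted minus the non-transmitted allele is $d_j\sigma_j$. A couple with vectors $d^1,d^2$ therefore contributes

$$X_j=d^1_j\sigma^1_j+d^2_j\sigma^2_j .$$

Let $S$ be the sum of these vectors over all families, and let $h_j$ be the number of parents heterozygous at SNP $j$. In the usual notation, $S_j=b_j-c_j$ and $h_j=b_j+c_j$. The TDT statistic is $z_j^2$, where $z_j=S_j/\sqrt{h_j}$.

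A *penetrance* $\pi$ is any function from the child's genome to $(0,1]$. For a fixed couple, let $\mathbb E_0$ denote expectation over two independent meioses. Given that the child is affected, $(\sigma^1,\sigma^2)$ has density $w=\pi/\mathbb E_0\pi$ relative to this law. Given the couples, the affected children are drawn independently.

**Definition 1.** (*Strength*)
A penetrance has strength at most $\gamma$ if $\mathbb E_0(w-1)^2\le\gamma^2$ for every couple.

A constant penetrance has strength $0$. If each copy of allele 1 at SNP $j$ multiplies the risk by $(1+\vartheta)/(1-\vartheta)$, then

$$w=(1+\vartheta d^1_j\sigma^1_j)(1+\vartheta d^2_j\sigma^2_j),\qquad \mathbb E_0(w-1)^2\le2\vartheta^2+\vartheta^4. \tag{1}$$

### 2.2. *Differential Privacy*

An algorithm is $(\epsilon,\delta)$-differentially private if its output laws $P,P'$ on any two inputs differing in one record satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.

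**Definition 2.** (*Family and Parent Privacy*)
Let $M$ be a mechanism that sees the genomes of all $3n$ participants. It is *family-private* if it is differentially private with trios as records. It is *parent-private* under $\pi$ if the following algorithm is differentially private with couples as records: draw an affected child for each couple, then run $M$.

Family privacy is the notion in Refs. 20 and 21, and it implies parent privacy. Parent privacy uses randomness in the data, in the spirit of Pufferfish privacy.[13] It models an adversary with no separate information on the meioses of the target couple.

**Definition 3.** (*Error*)
If $M$ outputs $Y\in\mathbb R^m$, then $\mathrm{err}(M)$ is the maximum of $\mathbb E(Y_j-S_j)^2$ over all $j$ and all choices of the $n$ couples. The expectation is over the children and the mechanism.

Throughout, $G$ and $G'$ denote independent standard Gaussian vectors or scalars. We use three published results.

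- **Gaussian mechanism** (Ref. 7, Theorem A.1). For $\epsilon<1$, Gaussian noise of variance $2\Delta^2\ln(1.25/\delta)/\epsilon^2$ makes a statistic of $\ell_2$-sensitivity $\Delta$ $(\epsilon,\delta)$-differentially private.
- **Hypercontractivity.**[16] Let $U_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,G)$. For $q\ge2$ and $0\le\rho\le(q-1)^{-1/2}$, we have $\|U_\rho f\|_q\le\|f\|_2$ under the standard Gaussian measure.
- **Gaussian matrices.**[6] An $a\times a$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt a$.

## 3. Methods

### 3.1. *Gaussian Algorithm*

Algorithm 1 perturbs the numerators and denominators separately. The sensitivity of $S$ is $4\sqrt m$, but the noise on $S$ is calibrated to $F$ and $\Lambda$.

---

**Algorithm 1** Parent-private release of all TDT statistics.

**Input:** $S$, $h$, the genetic map, $\gamma\ge0$, $0<\epsilon<1$, and $0<\delta\le e^{-2}$.
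**Output:** Noisy counts $Y,\tilde h$ and signed statistics $\hat z$.

1. Set $s^2=\ln(1/\delta)\big(17\sqrt{1+\gamma^2}\,F/\epsilon+72\gamma^2\Lambda/\epsilon^2\big)$ and $Y=S+sG$.
2. Set $s_h^2=8m\ln(1.25/\delta)/\epsilon^2$ and $\tilde h=h+s_hG'$.
3. Set $\hat z_j=Y_j/\sqrt{\max\{\tilde h_j,1\}}$ for each $j$.

---

We will reduce the privacy of a couple to the similarity between two of its possible affected children. The following lemma bounds that similarity.

**Lemma 1.** *Let $X,X'$ be the contributions of two independent affected children of one couple, under a penetrance of strength at most $\gamma$. If $t\ge0$ and $8t^2F^2\le1/8$, then*

$$\mathbb Ee^{t\langle X,X'\rangle}-1\le2\gamma^2t\Lambda+8(1+\gamma^2)t^2F^2 .$$

**Proof.** Put $Q=\langle X,X'\rangle$ and $\phi(y)=e^y-1-y$. The left side equals $t\,\mathbb EQ+\mathbb E\phi(tQ)$.

For a unit vector $v$, we have $\mathbb E_0\langle v,X\rangle=0$ and $\mathbb E_0\langle v,X\rangle^2\le2\Lambda$. The Cauchy–Schwarz inequality gives

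$$\mathbb E\langle v,X\rangle=\mathbb E_0[(w-1)\langle v,X\rangle]\le\gamma\sqrt{2\Lambda}.$$

Thus $\mathbb EQ=\|\mathbb EX\|^2\le2\gamma^2\Lambda$.

Next we bound the moments of $Q$ under $\mathbb E_0$, by a special case of Newman's Gaussian inequality.[17] For independent meioses $\sigma,\sigma'$, put $\omega_j=\sigma_j\sigma'_j$. If $j_1\le\dots\le j_{2r}$, independence of the increments gives

$$\mathbb E_0\,\omega_{j_1}\cdots\omega_{j_{2r}}=R_{j_1j_2}^2R_{j_3j_4}^2\cdots R_{j_{2r-1}j_{2r}}^2 .$$

This is nonnegative and at most the sum of the corresponding products over all $(2r-1)!!$ pairings. Summing over all indices, we obtain

$$\mathbb E_0\Big(\sum_j\alpha_j\omega_j\Big)^{2r}\le(2r-1)!!\,F^{2r}\qquad\text{whenever all }|\alpha_j|\le1 .$$

Write $Q=(Q_{11}+Q_{22})+(Q_{12}+Q_{21})$, where $Q_{kl}=\sum_jd^k_jd^l_j\sigma^k_j\sigma'^l_j$. Each parenthesis is a sum of two independent symmetric variables, so its even moments are at most those of $N(0,2F^2)$. By Minkowski's inequality, the even moments of $Q$ are at most those of $N(0,8F^2)$. Its odd moments vanish by symmetry.

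Let $x=8t^2F^2\le1/8$. Since $\phi^2$ has nonnegative Taylor coefficients,

$$\mathbb E_0\phi(tQ)^2\le\mathbb E\phi(\sqrt x\,G)^2=e^{2x}-2(1+x)e^{x/2}+1+x\le\tfrac34x^2+\tfrac43e^{2x}x^3\le x^2 .$$

The two children have joint density $ww'$, whose $L^2$ norm is at most $1+\gamma^2$. Hence $\mathbb E\phi(tQ)\le(1+\gamma^2)x$. □

**Theorem 1.** *Let $0<\delta\le e^{-2}$, $0<\epsilon\le1$, $s>0$, and $t=\ln(1/\delta)/s^2$. If*

$$72\gamma^2t\Lambda+288(1+\gamma^2)t^2F^2\le\epsilon^2, \tag{2}$$

*then $S+sG$ is $(\epsilon,\delta)$-parent-private under every penetrance of strength at most $\gamma$.*

**Proof.** Adding the contributions of the other families is post-processing. It therefore suffices to compare the laws of $X/s+G$ for two couples.

Put $e_v(y)=\exp(\langle v,y\rangle-\|v\|^2/2)$. Under the standard Gaussian measure, $U_\rho e_v=e_{\rho v}$ and $\int e_ve_{v'}=e^{\langle v,v'\rangle}$. The density of $X/s+G$ relative to this measure is $L=\mathbb E\,e_{X/s}$.

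Let $q=\ln(1/\delta)\ge2$ and $\rho=q^{-1/2}$. Then $L-1=U_\rho(\mathbb E\,e_{\sqrt tX}-1)$. Condition (2) implies $8t^2F^2\le1/36$, so hypercontractivity and Lemma 1 give

$$\|L-1\|_q^2\le\|\mathbb E\,e_{\sqrt tX}-1\|_2^2=\mathbb Ee^{t\langle X,X'\rangle}-1\le\epsilon^2/36 .$$

The density $L'$ for the second couple satisfies the same bound. Define

$$Z=\frac{(L-1)-e^\epsilon(L'-1)}{e^\epsilon-1}.$$

Then $L-e^\epsilon L'=(e^\epsilon-1)(Z-1)$ and $\|Z\|_q\le\frac\epsilon6\coth\frac\epsilon2\le\frac16\coth\frac12<e^{-1}$. Since $(z-1)_+\le|z|^q/q$, every event $A$ satisfies

$$P(A)-e^\epsilon P'(A)\le(e^\epsilon-1)\int(Z-1)_+\le\frac{e-1}{q}\,e^{-q}\le\delta .\qquad\square$$

The proof needs the bound $\gamma$ only for the two couples being exchanged. It also remains valid if the adversary knows every other trio.

**Corollary 1.** *Suppose the penetrance has strength at most $\gamma$ and $\delta\le e^{-2}$.*

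*(i) In Algorithm 1, $Y$ is $(\epsilon,\delta)$-parent-private and has error $s^2$. The whole output is $(2\epsilon,2\delta)$-parent-private.*

*(ii) Let $\epsilon_0<1$. The $(\epsilon_0,\delta)$-family-private Gaussian mechanism for $S$, with variance $32m\ln(1.25/\delta)/\epsilon_0^2$, is $(\epsilon_1,\delta)$-parent-private whenever*

$$\epsilon_1:=0.54\sqrt{1+\gamma^2}\,\frac Fm\,\epsilon_0^2+1.5\,\gamma\sqrt{\frac\Lambda m}\,\epsilon_0\le1 .$$

**Proof.** (i) Let $A_1,A_2$ be the two summands in the parentheses of Step 1, so that $t=1/(A_1+A_2)$. The left side of (2) is at most $\epsilon^2(tA_2+t^2A_1^2)\le\epsilon^2$. The vector $h$ depends only on the couples and has sensitivity $2\sqrt m$. Given the couples, $Y$ and $\tilde h$ are independent, so basic composition applies.

(ii) Substitute $t\le\epsilon_0^2/(32m)$ in (2). □

The denominator is the cheaper part of Algorithm 1. If $h_j\ge2$ and $|\tilde h_j-h_j|\le h_j/2$, then

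$$|\hat z_j-z_j|\le\sqrt{2s^2/h_j}\,|G_j|+|z_j|\,(s_h/h_j)\,|G'_j| .$$

Since $F\ge\sqrt m$, we have $s_h\le s^2$. Thus the statistic at a given SNP is accurate once $h_j$ is large compared with $s^2$.

### 3.2. *Lower Bound*

A mechanism might do better by adapting its noise to the parents, for example by hiding the covariance of $S$. The next theorem shows that, in the worst case, this can save at most a logarithmic factor.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix any genetic map, $0<\epsilon\le1$, $0\le\gamma\le1$, and $\delta\le10^{-6}/n$.*

*(i) There is a penetrance of strength at most $\gamma$ under which every $(\epsilon,\delta)$-parent-private mechanism satisfies*

$$\mathrm{err}(M)\ge c_0\Big(\min\{n,F/\epsilon\}+\gamma^2\min\{n^2,\Lambda/\epsilon^2\}\Big).$$

*(ii) Under a constant penetrance, every $(\epsilon,\delta)$-family-private mechanism satisfies $\mathrm{err}(M)\ge c_0\min\{n,m/\epsilon^2\}$.*

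For $n\ge F/\epsilon$, the bound in (i) equals $c_0V$, so $Y$ in Algorithm 1 is optimal up to a factor $\mathcal O(\log(1/\delta))$. Part (ii) is the usual fingerprinting bound,[3,8] included to compare the two notions under one error measure.

For (i), we use the score form of fingerprinting.[4,12] The main new ingredient is a random pattern of linkage disequilibrium among the parents, which any accurate release must partly reveal. We begin with a standard lemma.

**Lemma 2.** *Let $\epsilon\le1$, and let $\Phi\in[-B,B]^p$ be the output of an $(\epsilon,\delta)$-differentially private algorithm on $N$ independent records. Let $\xi_i\in[-2,2]^p$ be a function of record $i$ with mean zero and covariance at most $I$. Then*

$$\sum_{i=1}^N\mathbb E\langle\Phi,\xi_i\rangle\le NB(2\epsilon\sqrt p+4\delta p).$$

**Proof.** Let $\Phi'$ be the output when record $i$ is replaced by an independent copy. Put $Z=\langle\Phi,\xi_i\rangle$ and $Z'=\langle\Phi',\xi_i\rangle$, both bounded by $2Bp$ in absolute value. Condition on all records and the copy, and integrate the privacy inequality over level sets. This gives

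$$\mathbb EZ_+\le e^\epsilon\,\mathbb EZ'_++2Bp\delta,\qquad\mathbb EZ_-\ge e^{-\epsilon}\,\mathbb EZ'_--2Bp\delta .$$

Hence $\mathbb EZ\le\mathbb EZ'+2\epsilon\,\mathbb E|Z'|+4Bp\delta$. Since $\Phi'$ and $\xi_i$ are independent, $\mathbb EZ'=0$ and $\mathbb E|Z'|\le B\sqrt p$. Sum over $i$. □

**Proof of Theorem 2.**

*Step 1: Windows.* Cut each chromosome into consecutive half-open windows of length $1/2$ Morgan. Let window $\ell$ contain $k_\ell$ SNPs, and put $k_*=\max_\ell k_\ell$ and $a_\ell=\lfloor k_\ell/2\rfloor$.

Within a window, $R_{jk}\ge e^{-1}$. Between windows $r\ge1$ steps apart, $R_{jk}\le e^{-(r-1)}$. Bounding $\Lambda$ by the largest row sum, and using Cauchy–Schwarz for $F$, we obtain

$$\Lambda\le5k_*,\qquad F^2\le4\sum_\ell k_\ell^2\le36\max\Big\{\sum_\ell a_\ell^2,\ m\Big\}. \tag{3}$$

The last inequality uses $k_\ell^2\le8a_\ell^2+k_\ell$.

*Step 2: The common argument.* We use three constructions. In each, we draw $\theta\sim N(0,I_p)$ and then draw the vectors $d$ of $N\le n$ fathers independently from a law $P_\theta$. Each $d$ is realized by a fixed pair of haplotypes. All other parents have $d=0$, and unspecified coordinates of $d$ are zero.

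Each construction has a scale $\tau$ such that $\|S_j\|_4\le2\tau$ conditionally on the couples. Put $\eta=1/100$ and suppose that

$$\mathrm{err}(M)\le\eta^2\tau^2. \tag{4}$$

Let $\hat Y_j$ be $Y_j$ clipped to $[-\tau/\eta,\tau/\eta]$. Since $(|y|-\tau/\eta)_+\le\eta y^2/(4\tau)$, we have, conditionally on $\theta$ and the couples,

$$\|\hat Y_j-S_j\|_2\le\eta\tau+\frac{\eta}{4\tau}\|S_j\|_4^2\le2\eta\tau. \tag{5}$$

We will specify a function $\Phi\in[-B,B]^p$ of $\hat Y$ and weights $\nu_r>0$ with two properties. First, the vector $\xi$ with coordinates $\nu_r\,\partial\ln P_\theta(d)/\partial\theta_r$ satisfies the assumptions of Lemma 2 for every $\theta$. Second,

$$\sum_{r=1}^p\nu_r\,\mathbb E[\theta_r\Phi_r]\ge10^{-5}Bp. \tag{6}$$

The function $\mathbb E[\Phi\mid\theta]$ is a finite sum over the fathers' vectors, and it is smooth with bounded derivatives. Gaussian integration by parts shows that the left side of (6) equals $\sum_i\mathbb E\langle\Phi,\xi_i\rangle$. Applying Lemma 2 conditionally on $\theta$ gives $10^{-5}\le N(2\epsilon/\sqrt p+4\delta)$, and hence $N\ge3\cdot10^{-6}\sqrt p/\epsilon$. Consequently,

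$$1\le N\le\min\{n,\,10^{-6}\sqrt p/\epsilon\}\quad\Longrightarrow\quad\mathrm{err}(M)>\eta^2\tau^2. \tag{7}$$

Below, $\kappa=\mathbb E\,\mathrm{sech}^2G\ge\mathbb Ee^{-G^2}=1/\sqrt3$. In particular, $\kappa/e>1/5$.

*Step 3: Hidden linkage disequilibrium.* Take a constant penetrance and $\tau=\sqrt N$. Given the couples, $S_j$ is a sum of at most $N$ independent fair signs, so $\|S_j\|_2\le\tau$ and $\|S_j\|_4\le2\tau$.

In each window with $a=a_\ell\ge1$, choose disjoint sets $J,J'$ of $a$ SNPs and assign to the window a block $\Theta=(\theta_{vu})_{v\in J',u\in J}$ of $\theta$. Thus $p=\sum_\ell a_\ell^2$. Independently across windows, draw the $d_u$ for $u\in J$ as independent fair signs. Then draw the $d_v$ for $v\in J'$ as conditionally independent signs with means $\tanh y_v$, where

$$y_v=a^{-1/2}\sum_{u\in J}\theta_{vu}d_u .$$

With $\nu_{vu}=\sqrt a$, we get $\xi_{vu}=d_u(d_v-\tanh y_v)$, which is centered and bounded by 2. For any array $f$,

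$$\mathbb E\big[\langle f,\xi\rangle^2\mid\theta\big]=\sum_v\mathbb E\Big[\Big(\sum_uf_{vu}d_u\Big)^2\mathrm{sech}^2y_v\ \Big|\ \theta\Big]\le\|f\|^2 .$$

Set $\Phi_{vu}=\hat Y_v\hat Y_u$ and $B=N/\eta^2$.

Given the couples, $S_uS_v$ has mean $R_{uv}\sum_id_{iu}d_{iv}$. Given only $(d_u)_{u\in J}$, the variable $y_v$ is standard Gaussian, so integration by parts gives $\mathbb E[\theta_{vu}d_ud_v]=\kappa/\sqrt a$. Therefore

$$\mathbb E[S_{J'}^\top\Theta S_J]\ge Na^{3/2}/5 .$$

By (5) and Cauchy–Schwarz, replacing $S$ by $\hat Y$ changes the conditional expectation of this bilinear form by at most $\|\Theta\|_{\rm op}\,aN(4\eta+4\eta^2)$. The average of this quantity is at most $10\eta Na^{3/2}$. Thus $\mathbb E[\hat Y_{J'}^\top\Theta\hat Y_J]\ge Na^{3/2}/10$. Multiplying by $\sqrt a$ and summing over windows gives at least $Np/10=10^{-5}Bp$, which is (6).

*Step 4: Hidden heterozygosity.* Keep the constant penetrance and $\tau=\sqrt N$, and take $p=m$. Let the $g_j$ be independent signs with means $\tanh\theta_j$, and put $d_j=(1+g_j)/2$. With $\nu_j=1$, the vector $\xi=(g_j-\tanh\theta_j)_j$ satisfies the assumptions of Lemma 2.

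Set $\Phi_j=\hat Y_j^2$ and $B=N/\eta^2$. We have $\mathbb E[\theta_jS_j^2]=N\kappa/2$. By (5), replacing $S_j$ by $\hat Y_j$ loses at most $5\eta N$. Hence $\mathbb E[\theta_j\Phi_j]\ge N/10$, and (6) holds.

*Step 5: A risk SNP.* Let $j_0$ lie in a window with $k_*$ SNPs. Use the penetrance in (1) at $j_0$ with $\vartheta=\gamma/2$, which has strength at most $\gamma$. In this step we assume $\vartheta^2N\ge4$ and take $\tau=\vartheta N$.

Given the couples, $S_j$ has mean at most $\tau$ in absolute value and centered fourth moment at most $3N^2+4N$. Thus $\|S_j\|_4\le\tau+2\sqrt N\le2\tau$.

Use $g_j,\nu_j,\xi_j$ as in Step 4, on the following $p$ coordinates.

- If $k_*\ge2$, put $d_{j_0}=1$, and put $d_j=g_j$ at the other $p=k_*-1$ SNPs of the window.
- If $k_*=1$, take $p=1$ and put $d_{j_0}=(1+g_{j_0})/2$.

In both cases, each of these coordinates $S_j$ has conditional mean $\vartheta R_{j_0j}\sum_id_{ij}$. It follows that $\mathbb E[\theta_jS_j]\ge\tau/5$. With $\Phi_j=\hat Y_j$ and $B=\tau/\eta$, inequality (5) gives $\mathbb E[\theta_j\Phi_j]\ge\tau/10$, so (6) holds. Moreover, $p\ge\Lambda/10$ by (3).

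*Step 6: Proof of (i).* We first note that the error is always at least $1/16$. Compare a cohort with no heterozygous parent to one in which a single father is heterozygous at SNP 1. The event $|Y_1|\ge1/2$ and Markov's inequality give $1-4\,\mathrm{err}(M)\le4e\cdot\mathrm{err}(M)+\delta$, as required.

By (3), Step 3 or Step 4 has $\sqrt p\ge F/6$. Take the largest $N$ allowed in (7). If there is none, then $F/\epsilon$ is bounded and the constant bound applies. In either case, under a constant penetrance,

$$\mathrm{err}(M)=\Omega(\min\{n,F/\epsilon\}).$$

Now put $\mu=\min\{n,\sqrt\Lambda/\epsilon\}$, so that $\mu\le\min\{n,F/\epsilon\}$, and let $C$ be a large absolute constant. If $\gamma^2\mu\le C$, the last bound is already $\Omega(\gamma^2\mu^2)$. Otherwise, the largest $N$ allowed in (7) for Step 5 satisfies $N=\Omega(\mu)$ and $\vartheta^2N\ge4$. Under that penetrance, $\mathrm{err}(M)=\Omega(\gamma^2\mu^2)$. Choosing the penetrance with the larger bound proves (i).

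*Step 7: Proof of (ii).* Give $N$ fathers independent uniform vectors $d\in\{\pm1\}^m$, and suppose (4) holds with $\tau=\sqrt N$. Apply Lemma 2 with trios as records, $\Phi=\hat Y$, and $\xi_i$ equal to the contribution of family $i$, which is uniform on $\{\pm1\}^m$. By (5),

$$mN/2\le\mathbb E\langle\hat Y,S\rangle\le100N^{3/2}(2\epsilon\sqrt m+4\delta m).$$

This forces $N>10^{-6}m/\epsilon^2$. We conclude by choosing $N$ as in Step 6. □

In Step 3 with $N=n$, every SNP used has $h_j=n$. Hence, for $n\le10^{-6}(\sum_\ell a_\ell^2)^{1/2}/\epsilon$, even the normalized statistics $z_j$ cannot all be released with mean squared error at most $10^{-4}$. Dividing by $\sqrt{b+c}$ does not remove the leakage through linkage.

### 3.3. *Releasing the Top K SNPs*

For a significance threshold $c^*$ and $h_j\ge c^*$, the approximate SHD score of Ref. 21 is $(|S_j|-\sqrt{c^*h_j})/4$ up to rounding. Algorithm 2 smooths this score and puts a floor under $h_j$, so that the first-order effect of an unbiased meiosis averages out. For SNPs with $h_j\ge h_0$, each sampling weight is within a factor of 2 of the weight given by the unrounded score.

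---

**Algorithm 2** Top $K$ SNPs with a smoothed SHD score.

**Input:** $S$, $h$, $K$, $\epsilon$, the threshold $c^*>0$, and a public constant $h_0\ge c^*$.
**Output:** An ordered list of $K$ SNPs.

1. Set $\lambda=\epsilon/(8K)$.
2. Set $u_j=\frac1{4\lambda}\ln\cosh(\lambda S_j)-\frac14\sqrt{c^*\max\{h_j,h_0\}}$.
3. Sample $K$ SNPs successively without replacement, with weights $\exp(\epsilon u_j/(2K))$.

---

**Theorem 3.** *Algorithm 2 is $(\epsilon,0)$-family-private. For every genetic map and every penetrance of strength at most $\gamma$, it is also $(\epsilon_1,0)$-parent-private, where*

$$\epsilon_1=\frac{\epsilon^2}4+\frac{\gamma\epsilon}{\sqrt2}+\frac\epsilon4\sqrt{\frac{c^*}{h_0}} .$$

**Proof.** Put $\beta=\frac12\sqrt{c^*/h_0}\le1$. Replacing a trio changes $u_j$ by at most $(|\Delta S_j|+\beta|\Delta h_j|)/4$. This is at most 1, because

$$|\Delta S_j|+|\Delta h_j|=2\max\{|\Delta b_j|,|\Delta c_j|\}\le4 .$$

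The first claim follows by composing $K$ exponential mechanisms.[15]

For the second claim, fix an output $(j_1,\dots,j_K)$ and put $v_j=4\lambda u_j$. Its log-probability is

$$\psi(S,h)=\sum_{r=1}^K\Big[v_{j_r}-\ln\sum_{j\notin\{j_1,\dots,j_{r-1}\}}e^{v_j}\Big].$$

Condition on the totals $(S^0,h^0)$ of the other families. Adding the target couple's heterozygous counts lowers each $v_j$ by an amount in $[0,2\lambda\beta]$. For any $S$, this changes $\psi$ by at most $2K\lambda\beta=\epsilon\beta/4$.

Along the segment $S^0+yX$, $0\le y\le1$, we have $|v_j'|\le2\lambda$ and $0\le v_j''\le4\lambda^2$. The second derivative of each bracket is $v''_{j_r}$ minus a weighted mean of the $v''_j$, minus a weighted variance of the $v'_j$. It therefore lies in $[-8\lambda^2,4\lambda^2]$. With $g=\nabla_S\psi(S^0,h^0)$, Taylor's theorem gives

$$-4K\lambda^2\le\psi(S^0+X,h^0)-\psi(S^0,h^0)-\langle g,X\rangle\le2K\lambda^2 .$$

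Here $\|g\|_1\le2K\lambda=\epsilon/4$, so $|\langle g,X\rangle|\le\epsilon/2$. Also, $|\mathbb EX_j|=|\mathbb E_0(w-1)X_j|\le\sqrt2\gamma$. Jensen's inequality and Hoeffding's lemma yield

$$-\frac{\sqrt2\gamma\epsilon}4\le\ln\mathbb Ee^{\langle g,X\rangle}\le\frac{\sqrt2\gamma\epsilon}4+\frac{\epsilon^2}8 .$$

The log-probabilities of the output under any two couples thus differ by at most

$$\frac{\epsilon\beta}2+6K\lambda^2+\frac{\gamma\epsilon}{\sqrt2}+\frac{\epsilon^2}8\le\epsilon_1 .$$

Averaging over the other families preserves this bound. □

## 4. Numerical Evaluation

The values in this section are computed from the formulas above, without simulation. Consider an idealized genome with 22 chromosomes of 1.6 Morgans each and evenly spaced SNPs. As the density grows,

$$\frac{F^2}{m^2}\to\frac{22\,\big(0.8-(1-e^{-6.4})/8\big)}{35.2^2},\qquad\limsup\frac\Lambda m\le\frac{1-e^{-1.6}}{35.2}.$$

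For a dense panel, we may therefore use $F\le0.11m$ and $\Lambda\le0.023m$. On a genome of fixed length, $V$ is thus linear in $m$, and the gain lies in its coefficients and its dependence on $\epsilon$.

By Corollary 1(ii), a Gaussian release of $S$ with family budget $\epsilon_0$ already protects the parents at level

$$0.06\sqrt{1+\gamma^2}\,\epsilon_0^2+0.23\,\gamma\epsilon_0 .$$

For $\epsilon_0=0.5$ and $\gamma=0.2$, this is below $0.04$. By (1), this value of $\gamma$ covers a single risk SNP with allelic relative risk 1.3. Table 1 shows the reduction in noise at a fixed parental budget.

Table 1. Lower bounds on the ratio of the classical family-private Gaussian variance to $s^2$ in Algorithm 1, at the same $(\epsilon,\delta)$.

| | $\gamma=0$ | $\gamma=0.2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| $\epsilon=0.5$ | 34 | 31 | 10 | 3.6 |
| $\epsilon=0.1$ | 171 | 124 | 16 | 4.5 |

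## 5. Conclusion

In this study, we showed that the subtraction that makes the TDT robust to stratification also amplifies the privacy of the parents. For $\epsilon,\gamma\le1$, $n\ge F/\epsilon$, and $0<\delta\le10^{-6}/n$, the optimal worst-case squared error for the numerators is $F/\epsilon+\gamma^2\Lambda/\epsilon^2$, up to a factor $\mathcal O(\log(1/\delta))$. The Gaussian mechanism provides this amplification without modification, and a smoothed SHD score provides a version of it for top-$K$ selection.

Parent privacy does not replace the protection of the child. If the adversary knows the child's genome, only the family-level guarantee remains. Our model also ignores crossover interference and relatedness between families, and $\gamma$ can be large for highly heritable diseases.

Open questions include the exact dependence on $\delta$, the optimal error for large $\gamma$, and whether Algorithm 2 is optimal.
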